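\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\qflia}{\textsf{QF\_LIA}}

\begin{document}

\title{Deciding Bitwise Equivalence of Read-Once Reduction Kernels for All Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Bitwise Equivalence of Read-Once Reduction Kernels}
\institute{}

\maketitle

\begin{abstract}
Tiling, split-K and loop interchange reorder the additions of a floating-point
reduction.  On quantized data such as MXFP4, whether these rewrites preserve
the result depends on the data ranges and on the sizes.  Recent work certifies
scale placement when both programs use the same reduction tree.  We ask whether
kernels with different trees and different arithmetic can be compared for all
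sizes at once.

We prove that they can for nests of sequential, pairwise and butterfly
reductions that work in fixed finite formats and read each input cell at most
once per result.  Cells range independently over prescribed sets.  Index
arithmetic must be recognizable by a finite automaton, which allows symbolic
lengths, constant tile sizes and symbolic power-of-two tile sizes.  The
parameters for which two such kernels are bitwise equivalent form a computable
regular set.  For affine sequential loops this exact guard is a formula of
linear integer arithmetic.  The result fails as soon as a tolerance is allowed.
It is undecidable whether interchanging the two loops of a plain binary32 sum
of MXFP4 block products, drawn from position-dependent sets, always changes the
result by at most one unit in the last place.  More generally, a reflexive
notion of agreement is decidable for this class of kernels if and only if it is
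an equivalence relation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A long dot product can be lowered in many ways.  A kernel generator cuts it
into tiles, distributes the tiles over threads, and combines the partial sums
through a chain or a tree.  For a block-scaled format such as MXFP4~\cite{ocp},
it also chooses where to apply the scales and which accumulator to use.  All
these kernels compute the same real number.  Their floating-point results can
differ, and differences in accumulation are enough to change the predictions of
a language model~\cite{kim}.

Vinayakumar~\cite{vinayakumar} observed that the small element alphabet of
MXFP4 makes some rewrites exactly legal.  That work models a block dot product
as an integer state machine and derives a guard, in quantifier-free linear
integer arithmetic (\qflia{}), under which the scales can be hoisted.  Both
sides of the rewrite use the same tree, and accumulation across blocks must be
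left unchanged.  A kernel generator needs more.  It changes the tree, and it
emits code whose loop bounds are unknown until run time.

Loop interchange is the simplest case.  Add the entries of an $a\times b$ array
into one binary32 accumulator, once by rows and once by columns.  On
\[
  \begin{pmatrix}2^{24}&1\\-2^{24}&0\end{pmatrix}
\]
the first order returns $0$ and the second returns $1$.  If the entries are
instead unscaled products of two MXFP4 elements, the two orders agree on every
input exactly when $a=1$, $b=1$, or $ab\le116\,511$
(Section~\ref{sec:closed}).  We would like to compute such a condition for any
pair of kernels.

There is a good reason to expect that this is impossible.  A finite-state
machine that scans rows and another that scans columns can jointly check the
computation table of a Turing machine~\cite{giammarresi}, and we show that a
binary32 accumulator is strong enough to play both roles.  Our main theorem
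says that \emph{equality} of the two results escapes this obstacle.
Table~\ref{tab:results} shows the resulting division.

\begin{table}[t]
  \centering
  \caption{Deciding whether two read-once reductions over finite value sets
  agree on all inputs.  Polynomial time is measured in the number of leaves
  and the number of values.  Kernels are defined in
  Section~\ref{sec:kernels}.}
  \label{tab:results}
  \setlength{\tabcolsep}{5pt}
  \begin{tabular}{@{}lll@{}}
    \toprule
    Meaning of ``agree'' & Two explicit trees & Kernels, all sizes \\
    \midrule
    an equivalence relation & polynomial time & decidable, exact guard \\
    any other reflexive relation & coNP-complete & undecidable \\
    \bottomrule
  \end{tabular}
\end{table}

A \emph{cell} is one unit of input, for instance a pair of MXFP4 blocks with
their scale codes.  Its \emph{domain} is the set of contents it may have.  The
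\emph{parameters} of a kernel are its lengths, tile sizes and thread counts.
The \emph{exact guard} of a rewrite is the set of parameter values at which it
preserves the result on all inputs.  A \emph{witness} is an input on which it
does not.

Our contributions are as follows.
\begin{itemize}
\item An algorithm that computes the exact guard for any two read-once kernels
  with finite value sets and automaton-recognizable indexing.  The guard is a
  finite automaton, and for affine sequential loops a \qflia{} formula
  (Section~\ref{sec:decide}).
\item A closed form for binary32 sums whose terms share one symmetric alphabet.
  It needs a parity condition and a range condition, and it covers MXFP4 and
  MXFP8 products under a common scale (Section~\ref{sec:closed}).
\item A proof that one-ulp agreement is undecidable for loop interchange in
  binary32 with position-dependent domains, and a classification of all
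  reflexive notions of agreement (Section~\ref{sec:tolerance}).
\end{itemize}

\section{The Kernels and Their Legality Question}
\label{sec:problem}

\subsection{Reductions}

Fix a finite set $A$ of cell contents and a finite set $O$ of results.  Each
cell $c$ has a nonempty domain $A_c\subseteq A$.  An \emph{input} chooses one
element of each domain, with no constraint between different cells.

A \emph{reduction} consists of a finite set $Q$ of intermediate values, an
ordered binary tree, a map $A\to Q$ at each leaf, an operation $Q\times Q\to Q$
at each internal node, and an output map $Q\to O$.  A leaf either reads one
cell, or reads none and has a constant map.  Reductions are \emph{read-once}:
no two leaves read the same cell.  Evaluating the tree gives a function from
inputs to $O$.

We assume no algebraic law for the operations.  They can include any
deterministic rounding, overflow, NaN, flush-to-zero, or a bit-accurate
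tensor-core instruction.  Where we speak of binary32 addition, $\fl$ denotes
rounding to nearest with ties to even and gradual underflow.  An \emph{ulp} is
a unit in the last place.

\subsection{Index arithmetic}

A relation on $\Nat$ is \emph{definable} if a finite automaton recognizes it
when its arguments are written in binary, padded with leading zeros to any
common length, and read in parallel.  A map is definable if its graph is.  We
code elements of finite sets by numbers.

We use these classical facts, for which see~\cite{bruyere}.  The direction of
reading does not matter.  Definable relations are effectively closed under
Boolean operations and quantifiers, and their emptiness is decidable.  They
include all relations of Presburger arithmetic, the first-order theory of
$(\Nat,+,<)$.  The same holds in every base.  By the Cobham--Semenov theorem, a
relation recognized in both base 2 and base 3 is a Presburger relation.

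Bitwise operations are definable.  So is $j\bmod S$ as a function of both $j$
and $S$, when $S$ ranges over the powers of two.

\subsection{Kernels}
\label{sec:kernels}

Give each of $d$ loop levels a \emph{shape}: fold, pairwise or butterfly.  A
finite nonempty set $D\subset\Nat^d$ of iterations then determines a tree with
leaf set $D$.  A singleton is a leaf.  Otherwise let $r$ be the first
coordinate that is not constant on $D$.  The root has \emph{level} $r$, and its
right child receives the iterations $i$ for which
\begin{description}
\item[fold:] $i_r$ is largest;
\item[pairwise:] the highest bit of $i_r$ that varies on $D$ is $1$;
\item[butterfly:] the lowest bit of $i_r$ that varies on $D$ is $1$.
\end{description}
The left child receives the rest, and both are split recursively.

Let the parameter vector $n$ range over a definable set, let cells be indexed
by tuples of natural numbers, and let the domain $A_c$ be a definable function
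of $(n,c)$.

\begin{definition}
A \emph{kernel} consists of a list of $d$ shapes, a finite set $Q$, one
operation $\oplus_r$ on $Q$ for each level, an output map, and three definable
objects: a finite nonempty iteration set $D_n\subset\Nat^d$, a partial
injective map from $D_n$ to cells, and a choice of leaf map for each iteration.
For each $n$ these data determine a reduction.  The kernel is \emph{affine} if
all its shapes are folds and all its definable objects, including the parameter
set and the domains, are Presburger relations.
\end{definition}

For example, split $K$ blocks into tiles of $S$ blocks.  Within a tile, let
each of $T$ threads sum every $T$th block, and combine the threads by stride
halving.  Then add the tiles in order.  For symbolic $K\ge1$ and symbolic
powers of two $S$ and $T$, this is the kernel with shapes (fold, butterfly,
fold) and
\[
  D_{K,S,T}=\{(j-(j\bmod S),\ j\bmod T,\ j):0\le j<K\}.
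\]
Its leaf map can be the direct or the hoisted block product
of~\cite{vinayakumar}.

Other features are expressed by enlarging $Q$.  Tuples model a fixed number of
accumulators.  A scaling or conversion between levels is modeled by tagging
each value with the level that produced it and letting its consumer apply the
pending steps.  If registers with state set $F$ are carried through several
nested loops, take $Q=F^F$, let each leaf return the effect of one iteration,
and let each node compose effects.  Thus both sides of the interchange in
Section~\ref{sec:intro} are affine kernels.  A per-tensor scale has finitely
many values and can be a parameter, as can the coordinates of an entry of a
matrix product.

\subsection{The guard}

For kernels $f$ and $g$ with the same parameters, cells and domains, the exact
guard is
\begin{equation}
  \mathcal G(f,g)=\{\,n: f_n(x)=g_n(x)\text{ for every input }x\,\}.
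  \label{eq:guard}
\end{equation}
The kernels may differ in depth, shapes, value sets and operations.  Equality
is bitwise if $O$ is the set of bit patterns.  The relation $\simeq$
of~\cite{vinayakumar}, which identifies the two zeros and identifies all NaNs,
is obtained by changing the output maps.

\section{An Exact Decision Procedure}
\label{sec:decide}

The difficulty in \eqref{eq:guard} is that one unbounded input $x$ is traversed
in two unrelated orders.  We replace the comparison by tests that each quantify
over inputs along the tree of $g$ only.  The tree of $f$ supplies the test
cases, and each case is named by a fixed number of integers.

\subsection{From two trees to one}

Let $f$ and $g$ be reductions.  For a node $v$ of $f$, let $X_v$ be the set of
cells read below $v$.  An \emph{assignment at $v$} gives each cell of $X_v$ an
element of its domain, and it produces a value $\val_v(\alpha)$ at $v$.  For
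each value $q$ that can be produced at $v$, fix a \emph{representative}
assignment $r_{v,q}$ that produces it.

For two assignments at $v$, write $\alpha\sim\beta$ if
$g(\alpha,\gamma)=g(\beta,\gamma)$ for every assignment $\gamma$ to the cells
outside $X_v$.  This is an equivalence relation.  The set $X_v$ need not
correspond to a subtree of $g$.

A \emph{probe} at a leaf is any assignment at that leaf.  A probe at a node
with children $v_1,v_2$ is a pair of representatives
$(r_{v_1,q_1},r_{v_2,q_2})$.  We use two kinds of test.
\begin{description}
\item[T1, substitution.] For a node $v$ and a probe $\alpha$ at $v$, check that
  $\alpha\sim r_{v,\val_v(\alpha)}$.
\item[T2, output.] For a representative $\alpha$ at the root, check that
  $g(\alpha,\gamma)=f(\alpha)$ for every $\gamma$.
\end{description}
The next lemma is a tree version of an argument of Fortune, Hopcroft and
Schmidt for branching programs~\cite{fortune}.

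\begin{lemma}[Local tests]
\label{lem:local}
The reductions $f$ and $g$ compute the same function if and only if all tests
pass.
\end{lemma}

\begin{proof}
Suppose $f=g$.  Then T2 passes.  Since $f$ is read-once, it depends on $X_v$
only through the value at $v$.  Hence so does $g$, and T1 passes.

Conversely, suppose all tests pass.  We show by induction that
$\alpha\sim r_{v,\val_v(\alpha)}$ for \emph{every} assignment $\alpha$ at $v$.
At a leaf this is T1.  At an internal node write $\alpha=(\alpha_1,\alpha_2)$,
let $q_1,q_2$ be the values at the children, and let $q$ be the value at $v$.
Then
\[
  (\alpha_1,\alpha_2)\sim(r_{v_1,q_1},\alpha_2)
  \sim(r_{v_1,q_1},r_{v_2,q_2})\sim r_{v,q}.
\]
The first two steps use the induction hypothesis, which holds whatever the
other cells contain.  The last step is T1, because that probe also produces
$q$.  At the root we obtain
$g(\alpha,\gamma)=g(r_{v,q},\gamma)=f(r_{v,q})=f(\alpha)$, using T2.
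\qed
\end{proof}

\begin{theorem}[Fixed size]
\label{thm:fixed}
Let two reductions have at most $k$ leaves each.  Suppose that every domain has
at most $s$ elements and every node can produce at most $s$ values.  Their
equivalence can be decided, and a witness found if there is one, with
$O(k^2s^6)$ operation evaluations and table lookups.
\end{theorem}

\begin{proof}
Compute the producible values and their representatives bottom-up.  There are
$O(ks^2)$ tests.  To test $\alpha\sim\beta$, run two copies of $g$ together.  A
leaf reading $c\in X_v$ receives the pair $(\alpha(c),\beta(c))$.  A leaf
reading another cell $c$ may receive any pair $(a,a)$ with $a\in A_c$.  Since
$g$ is read-once, choices in disjoint subtrees are independent.  The set of
value pairs possible at a node therefore follows from those of its children in
$O(s^4)$ steps.  The test passes if every pair at the root has equal outputs.
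T2 is handled in the same way with one copy.

Tracing back a failed test gives an assignment $\gamma$.  For T2,
$(\alpha,\gamma)$ is a witness.  For T1, $f$ agrees on $(\alpha,\gamma)$ and
$(\beta,\gamma)$ while $g$ does not, so one of these is a witness.
\qed
\end{proof}

The MXFP4 state machine of~\cite{vinayakumar} has $s=O(k)$ once the scale codes
are fixed.  Theorem~\ref{thm:fixed} thus extends its polynomial-time bound from
one common tree to two arbitrary trees.

\subsection{Loops of symbolic length}

We next show that a reduction of definable values is definable.  Adjoin to $Q$
a two-sided identity $\bot$, which marks absent iterations.

\begin{lemma}[One loop]
\label{lem:loop}
Let $\oplus$ be any operation on a finite set $Q$.  Let
$h(z,i)\in Q\cup\{\bot\}$ be definable, and suppose that for each $z$ it equals
$\bot$ for all but finitely many $i\in\Nat$.  For each shape, the result $H(z)$
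of reducing the remaining values is effectively definable.  The empty reduction
has value $\bot$.
\end{lemma}

\begin{proof}
The least strict upper bound on the $i$ with $h(z,i)\ne\bot$ is definable.
Append it to $z$ as a further coordinate, to be projected away at the end.
Then every relevant $i$ fits in the number of digits used for $z$.

Take a deterministic automaton that computes $h$, with state set $\Sigma$,
initial state $\sigma_0$, transition function $\delta$ and output function $o$.
For a string $w$ of digit tuples of $z$, define
$V_w:\Sigma\to Q\cup\{\bot\}$ by
\begin{equation}
  V_\varepsilon(\sigma)=o(\sigma),\qquad
  V_{aw}(\sigma)=V_w\big(\delta(\sigma,(a,0))\big)\oplus
                 V_w\big(\delta(\sigma,(a,1))\big).
  \label{eq:table}
\end{equation}
By induction, $V_w(\sigma_0)$ is the value of the complete binary tree that
branches on the $|w|$ digits of $i$ in reading order and has $h(z,i)$ at its
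leaves.  Deleting the $\bot$ leaves gives the pairwise tree if the automaton
reads the most significant digit first.  It gives the butterfly tree if the
automaton reads the least significant digit first.

There are finitely many possible tables $V_w$, and $V_{aw}$ depends only on $a$
and $V_w$.  A finite automaton scanning $w$ backwards therefore computes $V_w$.
This proves the claim for these two shapes.

For a fold, replace the value $h(z,i)$ by the map $q\mapsto q\oplus h(z,i)$ on
$Q\cup\{\bot\}$.  These maps lie in a finite monoid under composition.  By
associativity, their pairwise reduction is their composite in increasing order
of $i$.  Applying this composite to $\bot$ gives $H(z)$.
\qed
\end{proof}

Monadic second-order logic (MSO) on a labeled tree can refer to labels and to
the left and right child relations, and can quantify over nodes and sets of
nodes.  Every MSO sentence on finite trees can be translated effectively into a
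deterministic bottom-up tree automaton~\cite{doner,thatcher}.

\begin{lemma}[Transfer]
\label{lem:transfer}
Consider the tree of a kernel at parameter $n$.  Label its internal nodes by
their levels, and label each leaf $i$ by a definable function of $(n,z,i)$ with
finite range, where $z$ is a tuple of further integers.  For each MSO sentence,
the set of $(n,z)$ for which the labeled tree satisfies it is effectively
definable.
\end{lemma}

\begin{proof}
The tree automaton assigns a state to each leaf label and has one binary
operation on states for each level.  Let $h_d(n,z,i_1,\dots,i_d)$ be the state
at leaf $i$, or $\bot$ if $i\notin D_n$.  For $r=d,\dots,1$, obtain $h_{r-1}$
from $h_r$ by reducing over $i_r$ with the shape and the operation of level
$r$.  By the definition of the tree, $h_{r-1}$ is the state of the subtree
formed by the iterations with prefix $(i_1,\dots,i_{r-1})$, or $\bot$ if there
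are none.  It is definable by Lemma~\ref{lem:loop}.  The sentence holds if and
only if $h_0(n,z)$ is accepting.
\qed
\end{proof}

\subsection{Naming the tests}

An arbitrary assignment cannot be passed from one application of
Lemma~\ref{lem:transfer} to another, because only a fixed number of integers
can be passed.  Canonical assignments can.  Order $A$, and take $r_{v,q}$ to be
the lexicographically least assignment producing $q$, with the leaves read from
left to right.

Every node $v$ of $f_n$ is the lowest common ancestor of two iterations $j,j'$,
which coincide if $v$ is a leaf.  A test is named by $(j,j')$ and an element
$\tau$ of a fixed finite set.  The element $\tau$ records the kind of test and
the cell content, pair of child values, or root value that it uses.  Each test
involves two assignments $\alpha,\beta$ at $v$, where we put $\beta=\alpha$ for
T2.

\begin{lemma}[Definable tests]
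\label{lem:tests}
For each $\tau$, the set of $(n,j,j')$ that name a test is effectively
definable.  So are the partial maps $(n,j,j',c)\mapsto\alpha(c)$ and
$(n,j,j',c)\mapsto\beta(c)$, which are defined exactly for $c\in X_v$.
\end{lemma}

\begin{proof}
Take one more iteration $i^*$.  Label each leaf $i$ of $f_n$ with its leaf map,
the domain of its cell if it has one, and three bits saying whether $i$ equals
$j$, $j'$ and $i^*$.  This labeling is definable.

MSO can identify $v$ and its children from the marks.  An assignment is
represented by one set variable for each element of $A$.  It produces $q$ at a
node if there exists a labeling of that subtree by $Q$ that obeys the leaf maps
and the operations and has $q$ at the top.  This is an MSO condition.  The
left-to-right order of leaves is MSO-definable, and hence so is the
lexicographic order of assignments.  MSO can therefore say that a value is
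producible and that an assignment is its representative.

It follows that MSO sentences express that $\tau$ names a test at $v$, and, for
each $a\in A$, that leaf $i^*$ lies below $v$ and $\alpha$ (or $\beta$) gives
its cell the content $a$.  By Lemma~\ref{lem:transfer} these conditions are
definable in $(n,j,j',i^*)$.  Conjoin the definable condition that $i^*$ reads
$c$, and quantify $i^*$ existentially.
\qed
\end{proof}

\subsection{Decidability}

\begin{theorem}[Exact guard]
\label{thm:main}
Given two kernels $f$ and $g$ with the same parameters, cells and domains, one
can compute a finite automaton that recognizes $\mathcal G(f,g)$.  In
particular, it is decidable whether they are equivalent for all parameter
values.  If both are affine, one can compute a Boolean combination of linear
inequalities and congruences with constant moduli that defines
$\mathcal G(f,g)$.
\end{theorem}

\begin{proof}
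Fix $\tau$, and let $(n,j,j')$ name a test.  Label each leaf of $g_n$ with its
leaf map and with a set of pairs of contents.  If the leaf reads $c\in X_v$,
the set is $\{(\alpha(c),\beta(c))\}$.  If it reads another cell $c$, the set
is $\{(a,a):a\in A_c\}$.  If it reads nothing, use one arbitrary pair.  By
Lemma~\ref{lem:tests}, this label is a definable function of $(n,j,j')$ and the
leaf.

Since $g$ is read-once, independent choices of one pair per leaf describe
exactly the pairs of runs on $(\alpha,\gamma)$ and $(\beta,\gamma)$.  A test T1
passes if and only if, for every such choice, the two runs have the same
output.  A test T2 passes if and only if, for every choice, that output is the
one that $f$ assigns to the root value recorded in $\tau$.  Both statements are
MSO sentences about the labeled tree of $g_n$.  By Lemma~\ref{lem:transfer},
applied now to $g$, passing the test is definable in $(n,j,j')$.

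By Lemma~\ref{lem:local}, a parameter value $n$ lies in $\mathcal G(f,g)$ if
and only if
\[
  \bigwedge_\tau\ \forall j,j'.\quad
  (n,j,j',\tau)\text{ names a test}\ \Longrightarrow\ \text{that test passes}.
\]
The conjunction is finite and the quantifiers range over integer tuples, so
this set is effectively definable.

For affine kernels, the whole construction also works in base 3.  The only step
that mentions digits is \eqref{eq:table}, and for a fold it becomes a composite
of three maps.  The guard is then recognized in bases 2 and 3, so it is a
Presburger relation by the Cobham--Semenov theorem.  To find a formula,
enumerate Presburger formulas until one yields an automaton equivalent to that
of the guard.  Quantifier elimination gives the stated form.
\qed
\end{proof}

\section{A Closed-Form Guard}
\label{sec:closed}

For a plain sum over a common alphabet, no automata are needed.  A
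\emph{cluster} of a tree is the set of cells below one of its nodes.

Let $C$ be a finite set of integers with $0\in C=-C$.  Assume that its maximum
$M$ is even and that it has an odd element, and let $M'$ be the largest odd
element.  Put
\begin{equation}
  m=\max\{\,j:(j-1)M+M'<2^{24}\,\}.
  \label{eq:capacity}
\end{equation}

\begin{theorem}[Common alphabet]
\label{thm:closed}
Let every cell have domain $2^EC$.  Assume that these values are binary32
numbers and that $(m+1)M\,2^E\le2^{127}$.  Two trees of binary32 additions on
the same cells agree under $\simeq$ on all inputs if and only if they have the
same clusters of more than $m$ cells.
\end{theorem}

\begin{proof}
Since $M'2^E$ is representable, $E\ge-149$ and $m\ge1$.  Work in units of
$2^E$.  Every sum of at most $m$ elements of $C$ is representable.  This is
assumed for $m=1$.  For $m\ge2$, an odd sum contains an odd term and has
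magnitude at most $(m-1)M+M'<2^{24}$.  An even sum has magnitude at most
$mM\le2(m-1)M<2^{25}$.

Call a cluster large if it has more than $m$ cells.  Subtrees that are not
large are exact.  A large node therefore rounds the sum of the values of its
maximal large proper subclusters and of its remaining cells.  By induction, the
large clusters determine the result up to $\simeq$.

Conversely, let $S$ be a large cluster of the first tree that is not a cluster
of the second.  Let $R$ be the smallest cluster of the second tree containing
$S$.  Choose $c_0\in R\setminus S$, and call the children of $R$ $R_1$ and
$R_2$, with $c_0\in R_1$.  By minimality there are $c_1\in S\cap R_1$ and
$c_2\in S\cap R_2$.  Choose $m+1$ cells of $S$ that include $c_1$ and $c_2$.
Put $M'$ in $c_2$, $M$ in the other $m$ chosen cells, $-M$ in $c_0$, and zero
elsewhere.

In the first tree, $S$ evaluates to $\fl(mM+M')$, which is even because
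$mM+M'>2^{24}$.  Adding $-M$ leaves an even result.  In the second tree, all
partial sums in $R_1$ belong to $\{-M,0,M,\dots,mM\}$, and $R_2$ has at most
$m$ nonzero cells.  Both subtrees are exact, and their sum $(m-1)M+M'$ is
representable and odd.  The results differ.
\qed
\end{proof}

\subsection{Revisiting the example}

Products of MXFP4 elements, in units of $1/4$, have $M=144$ and $M'=9$, so
$m=116\,509$.  The clusters of a running sum, apart from single cells, are its
prefixes.  Let $a,b\ge2$ and consider a prefix of both traversals with at least
two cells.  It contains cell $(0,1)$, hence all of column $0$, hence all rows
but the last, hence all columns but the last.  The prefixes therefore differ at
exactly the lengths $2,\dots,ab-2$, and interchange is legal if and only if
$ab\le m+2=116\,511$.

For products of finite E4M3 elements in MXFP8, in units of $2^{-18}$, we have
$M=(448\cdot2^9)^2>2^{24}$ and $M'=225$.  Here $m=1$, so the only legal change
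to a tree is to swap the operands of an addition.

\section{Tolerances Are Undecidable}
\label{sec:tolerance}

We now encode a satisfiability problem in an array.  Summing by rows will check
that every clause has a chosen literal.  Summing by columns will check that no
variable is chosen with both signs.

\subsection{The rounding primitive}

Starting from an integer $s$, add the four terms $-32,\,2^{29},\,-2^{29},\,32$
in this order in binary32, and call the result $U(s)$.  Floating-point numbers
are spaced by $32$ just below $2^{29}$ and by $64$ just above it.  In the
following ranges only the second addition rounds, and
\begin{equation}
  U(s)=\begin{cases}
    -32,&-48<s<-16,\\
    0,&-16<s<16,\\
    32,&\phantom{-}16<s<64.
  \end{cases}
  \label{eq:latch}
\end{equation}
The negated terms compute $\bar U(s)=-U(-s)$.  In particular,
\begin{equation}
  U(s+y)=\bar U(s+y)=s\qquad
  \text{for }s\in\{-32,0,32\}\text{ and integers }|y|\le14.
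  \label{eq:harmless}
\end{equation}
The wide last interval in \eqref{eq:latch} will let the running sum remember a
violation without counting further ones.

We place these terms in the symmetric matrix
\[
  \begin{pmatrix}
    0&-32&32&0\\
    -32&2^{29}&-2^{29}&32\\
    32&-2^{29}&2^{29}&-32\\
    0&32&-32&0
  \end{pmatrix},
\]
which we call a \emph{stamp}.  Its second row computes $U$ and its third row
computes $\bar U$.  Every row and every column leaves the values $-32,0,32$
unchanged.

\subsection{The formulas}

From a Turing machine one can compute a family of CNF formulas $\Phi_N$,
$N\ge2$, with these properties.
\begin{description}
\item[F1, halting.] Some $\Phi_N$ is satisfiable if and only if the machine
  halts on empty input.
\item[F2, locality.] Each variable and each clause is identified by a
  \emph{type} from a fixed finite list and an \emph{anchor}
  $(I,J)\in\{0,\dots,N-1\}^2$.  The type of a clause fixes the types, signs and
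  relative anchors of its variables, with offsets at most one in each
  coordinate.  The types present at $(I,J)$ depend only on how $I$ and $J$
  compare with $0$ and $N-1$.
\item[F3, occurrences.] Each clause has at most three literals, on distinct
  variables.  Each variable occurs once negatively and at most twice
  positively.
\end{description}
The usual $N\times N$ computation table gives F1 and F2.  For F3, split long
clauses using new variables at the same anchor.  Then, as in~\cite{tovey},
replace each variable by at least two copies at its anchor, with one copy for
each occurrence that the clause types allow, and join the copies by a cycle of
implications.  Each copy occurs once with each sign in the cycle and at most
once elsewhere.  Negate the copy if that further occurrence is negative.

\subsection{The array}

Create a cell for each occurrence of a literal, with domain $\{0,7\}$ if it is
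positive and $\{0,10\}$ if it is negative.  An occurrence is \emph{chosen} if
its cell is nonzero.  We collect cells into \emph{row groups} and \emph{column
groups}.
\begin{itemize}
\item Each clause gives a row group, made of its occurrences and two new
  constant cells $-8,-9$.  The sum is $-17$ if no occurrence is chosen, and
  lies in $[-10,13]$ otherwise.
\item Each variable gives a column group, made of its occurrences.  The sum is
  $17$ or $24$ if both signs are chosen, and lies in $[0,14]$ otherwise.
\item At anchor $(N,N)$ there is a final row group of two constants $8,9$, and
  a final column group of two constants $-8,-9$.
\item Each constant cell also forms a singleton group of the other kind, with
  the same anchor and a type of its own.
\end{itemize}
Every cell is in exactly one row group and one column group.  Their anchors
differ by at most one in each coordinate, and no two cells share both groups.

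The \emph{slot} of a group anchored at $(I,J)$ is its type together with
$(I\bmod4,J\bmod4)$.  Row groups and column groups have different types.  Build
an array of $(N+3)\times(N+3)$ square blocks.  Each block row $I$ consists of
one strip $(I,\sigma)$ of four rows for every slot $\sigma$.  Block columns are
divided in the same way.

A row group with slot $\sigma$ and anchor $(I,J)$ uses the third row of row
strip $(I,\sigma)$.  It has a stamp where that strip meets column strip
$(J+2,\sigma)$.  A column group uses the second column of column strip
$(J,\sigma)$, and has a stamp where that strip meets row strip $(I+2,\sigma)$.
Place each cell at the crossing of the row and the column used by its two
groups.  Append one last row and column, with the constant $Z=3\cdot2^{27}$ at
their crossing.  All other entries are the constant zero.

The cells of a row group lie in block columns $J-1$ to $J+1$, and its stamp
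follows in block column $J+2$.  The next group using the same row has anchor at
least $J+4$.  Hence groups do not overlap or interleave within a row, and
likewise within a column.  A stamp lies where two strips of the same slot meet,
and a cell where strips of different slots meet, so these do not collide
either.

\begin{theorem}[One ulp]
\label{thm:ulp}
Consider square arrays of symbolic size whose entries have Presburger-definable
domains of at most two values.  It is undecidable whether the row-major and
column-major binary32 running sums differ by at most one ulp for all sizes and
inputs.  This holds even if every entry is the exact dot product of two MXFP4
blocks and no overflow or underflow occurs.  For one explicitly given array of
domains, the question is coNP-complete.
\end{theorem}

\begin{proof}
Use the array above.  By F2, the domain of an entry depends only on its
coordinates modulo a constant and on their distances to the borders up to a
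constant.  It is therefore Presburger-definable.  Every value is an integer of
magnitude at most $32$ times a power of two between $1$ and $2^{29}$.  It is
thus a dot product of two MXFP4 blocks with elements in $\{0,\pm1\}$.

Apart from filler zeros and $Z$, the row-major traversal is a succession of
isolated stamp rows and of row groups followed by $\bar U$.  We track the
running sum between these pieces.  It starts at $0$.  By
\eqref{eq:harmless}, it is unchanged by isolated stamp rows, singleton groups,
and clauses with a chosen occurrence.  A clause without one sets it to $-32$,
since $\bar U(-17)=\bar U(-49)=-32$.  The final row group comes after all
clauses.  It sends $0$ to $\bar U(17)=32$ and $-32$ to $\bar U(-15)=0$.  So the
row-major result is $Z+32$ if every clause has a chosen occurrence, and $Z$
otherwise.

In the column-major traversal, groups are followed by $U$.  Again isolated
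stamp columns and groups with sums of magnitude at most $14$ have no effect.  A
variable chosen with both signs sets the running sum to $32$, since $U$ maps
$17$, $24$, $49$ and $56$ to $32$.  The final column group sends $0$ to
$U(-17)=-32$ and $32$ to $U(15)=0$.  So the column-major result is $Z-32$ if no
variable is chosen with both signs, and $Z$ otherwise.

One ulp at $Z$ is $32$.  The results differ by more than one ulp exactly when
every clause has a chosen occurrence and no variable is chosen with both signs.
Such an input exists if and only if $\Phi_N$ is satisfiable, so F1 gives
undecidability.

For an explicit array, a violating input is a polynomial-size certificate.
Applying the construction to an arbitrary CNF formula, brought into the form F3
and anchored entirely at $(0,0)$, gives coNP-hardness.
\qed
\end{proof}

\subsection{Sharpness}

\begin{theorem}[Classification]
\label{thm:classify}
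Fix a reflexive relation $R$ on the finite result set $O$.  The question
whether $(f_n(x),g_n(x))\in R$ for all $n$ and $x$ is decidable for kernels if
and only if $R$ is an equivalence relation.  For two explicit reductions with
operations given by tables, it is in P if $R$ is an equivalence relation and is
coNP-complete otherwise.
\end{theorem}

\begin{proof}
If $R$ is an equivalence relation, compose both output maps with the quotient
map and apply Theorems~\ref{thm:fixed} and~\ref{thm:main}.

Otherwise there are $a,a',b,b'$ with $(a,b)\notin R$ and
$(a,b'),(a',b),(a',b')\in R$.  Indeed, if symmetry fails, choose $(b,a)\in R$
with $(a,b)\notin R$, and take $a'=b$ and $b'=a$.  If transitivity fails,
choose $(a,c),(c,b)\in R$ with $(a,b)\notin R$, and take $a'=b'=c$.

Use the two kernels of Theorem~\ref{thm:ulp}.  Let the first output $a$ if its
sum is $Z+32$, and $a'$ otherwise.  Let the second output $b$ if its sum is
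$Z-32$, and $b'$ otherwise.  Then $R$ fails on exactly the inputs that violate
the one-ulp bound.  Membership in coNP is immediate.
\qed
\end{proof}

For example, agreement after conversion to bfloat16 is decidable.  Agreement
whenever the original result is finite is not, because that relation is not
symmetric.

Two restrictions in the definition of a kernel cannot simply be dropped.  If a
cell may be read twice, one kernel can perform both traversals of
Theorem~\ref{thm:ulp} and output whether they are within one ulp.  Its
equivalence to a constant kernel is then undecidable.  If leaf maps may depend
on divisibility by an arbitrary symbolic tile size $S\ge1$, a fold over
$1\le i\le K$ can test whether $K$ is the least common multiple of $S$ and
$S+1$, that is, whether $K=S^2+S$.  Such tests and linear conditions express
any polynomial equation, with the help of extra parameters.  Equivalence to a
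constant kernel is again undecidable, by the unsolvability of Hilbert's tenth
problem~\cite{matiyasevich}.

\section{Using the Guard in a Compiler}

Theorem~\ref{thm:main} justifies the rule
\[
  \frac{n\in\mathcal G(f,g)}{f_n\;\rightsquigarrow\;g_n}
\]
and no weaker condition on the parameters is sound for the given domains.  The
guard is computed once for a pair of kernel templates.  Checking it takes one
automaton step per binary digit of $n$.

The theorem also gives a completeness threshold for bounded validation.
Suppose the automaton for the illegal parameter values has $t$ states.  If it
accepts anything, it accepts a word of length at most $t$.  A rewrite that is
legal whenever all parameters are below $2^t$ is therefore always legal.  For
validation up to one ulp no threshold can be computed from the kernels, since
one would decide the problem of Theorem~\ref{thm:ulp}.

\section{Related Work}

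\paragraph{Bit-exact low-precision kernels.}
The finite-state view of an MXFP4 reduction and the aim of a linear integer
guard come from~\cite{vinayakumar}.  CertiSum~\cite{certisum} checks a
sufficient condition under which every accumulation order is exact.
Theorem~\ref{thm:closed} gives a converse for its alphabets: a legal
reassociation can alter only clusters that never round.  Its witness is a
bounded-range relative of the cancelling inputs that Xie et al.\ use to reveal
accumulation orders~\cite{xie}.  ORDERSEAL~\cite{orderseal} verifies the
reduction trees of collective communication libraries.

\paragraph{Program equivalence.}
Alive2 validates LLVM transformations with bounded loop
unrolling~\cite{alive2}, and Volta compares GPU kernels over the
reals~\cite{volta}.  For symbolic sizes, equivalence of systems of affine
recurrences is undecidable~\cite{barthou}.  Iooss et al.\ give a semi-decision
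procedure that treats reductions as associative and commutative~\cite{iooss}.
We know of no earlier complete procedure for bitwise equivalence of differently
ordered reductions of symbolic size.

\paragraph{Read-once computation.}
At fixed size, the contrast between equality and other comparisons goes back to
Fortune, Hopcroft and Schmidt~\cite{fortune}.  For read-once branching
programs, they decide equivalence in polynomial time when one program is
ordered, and show that containment is coNP-complete.  Related identity tests
exist for algebraic branching programs in different orders~\cite{gurjar} and
for tensors on different trees~\cite{sheshadri}.  We regard
Theorem~\ref{thm:fixed} as an adaptation of this line of work.  The new step is
to make the tests uniform in the parameters.

\paragraph{Automata and rounding.}
Lemmas~\ref{lem:loop} and~\ref{lem:transfer} follow the method behind Dekking's
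transduction theorem~\cite{dekking} and B\'ar\'any's work on MSO over
lexicographically presented words~\cite{barany}.  Those results concern a
single order.  Undecidability from combined row and column automata is
classical~\cite{giammarresi}, as is rounding by adding and subtracting a large
constant~\cite{rump}.  Theorem~\ref{thm:ulp} realizes both automata by ordinary
summation of one array.

\section{Limitations}

The procedure of Theorem~\ref{thm:main} has not been implemented, and we do not
claim that it is practical.  A binary32 accumulator alone has $2^{32}$ states,
and every loop level adds further exponential growth to the automata.  Only
Theorem~\ref{thm:closed} gives a test that is cheap as it stands.

The formats are fixed, and the operations are deterministic.  The model
excludes data-dependent addressing, atomic accumulation in an unspecified
order, and general constraints linking different cells.  A block scale shared
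by several elements must be placed in one cell with them.
Theorem~\ref{thm:ulp} uses domains that vary with position.  We leave open
whether one-ulp agreement of plain sums is decidable when all entries share one
domain.

\section{Conclusion}

For read-once reduction kernels in fixed formats with automaton-recognizable
indexing, every rewrite has a computable exact guard.  It covers all sizes,
even when the order of reduction, the scale placement and the accumulators all
change.  For affine sequential loops it is a linear integer formula.  Within
this class, asking for identical bits makes the legality question decidable,
while allowing one ulp makes it undecidable already for the interchange of two
loops.

\end{document}
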